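# A Short Proof That Curvelets Sparsely Represent Objects with Edges of Bounded Curvature

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short proof of a theorem of Candès and Donoho. Let $f$ be supported in the unit square and $C^2$ apart from a jump across a closed $C^2$ curve. Then its $n$-th largest curvelet coefficient is $O(n^{-3/2}(\log n)^{3/2})$, and the sum $f_n$ of the $n$ terms with the largest coefficients obeys

$$\|f-f_n\|_{L_2}^2\le C\cdot n^{-2}\cdot(\log n)^3,\qquad n\ge 2.$$

The constants depend only on the frame and on bounds for the $C^2$ norms and for the length and curvature of the edge. Green's formula splits each coefficient into an area integral and an integral along the edge. Parseval's relation controls the first, and one integration by parts controls the second.

We also show that the curvature bound cannot be dropped. For star-shaped edges, upper bounds on the radius function and its second derivative do not by themselves give a uniform constant in the coefficient estimate.

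**Keywords.** Curvelets, edges, nonlinear approximation, thresholding, Green's formula.

## 1 Introduction

### 1.1 The Problem of Oblique Crossings

A curvelet is concentrated on a ridge of length $h$ and width $h^2$. About $1/h$ of them suffice to follow a smooth edge, and their coefficients are $O(h^{3/2})$. This count predicts the decay $n^{-3/2}$, which Candès and Donoho [1] proved up to a logarithm.

The difficulty lies with the far more numerous curvelets that cross the edge obliquely. Their coefficients must be estimated sharply, with only two derivatives of the edge available and with no compact support to confine the interaction. We show that this takes a few lines once the coefficient is written as an integral along the edge.

### 1.2 Objects with an Edge of Bounded Curvature

**Definition 1.1** *Let $\mathcal F(A)$ be the class of functions*

$$f=f_0+f_1\cdot 1_B \tag{1.1}$$

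*where $f_0,f_1\in C^2(\mathbb R^2)$ are supported in $[0,1]^2$, their derivatives of order at most two are bounded by $A$, and $B\subset[0,1]^2$ is enclosed by a simple closed regular $C^2$ curve whose length and absolute curvature are at most $A$.*

In [1] the set $B$ is also star-shaped, with a radius function obeying

$$\rho\le 1/10,\qquad |\rho''|\le A. \tag{1.2}$$

These conditions bound the length of the edge. A bound on the curvature is part of the image model in [1, Section 1.3], and the proof there depends on it [1, Sections 6.1 and 7.3]. That model is therefore contained in $\mathcal F(A')$ for a suitable $A'$.

We make the curvature bound explicit because (1.2) alone does not imply it, as small discs show. It does follow if $\rho$ is bounded below, since the curvature is at most $2/\rho+A/\rho^2$. The Appendix proves that estimate (1.3) below is false if the supremum is taken over all edges obeying only (1.2).

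### 1.3 Coefficient Decay and Thresholding

Let $(\gamma_\mu)$ be the tight frame of curvelets of [1], recalled in Section 2. Put $\theta_\mu=\langle f,\gamma_\mu\rangle$, and let $|\theta|_{(n)}$ be the $n$-th largest of the numbers $|\theta_\mu|$. We prove Theorems 1.2 and 1.3 of [1] in the following form.

**Theorem 1.2** *There is a constant $C$, depending only on $A$ and the frame, such that*

$$\sup_{f\in\mathcal F(A)}|\theta|_{(n)}\le C\cdot n^{-3/2}\cdot(\log n)^{3/2},\qquad n\ge2. \tag{1.3}$$

**Theorem 1.3** *For $f\in\mathcal F(A)$, let $f_n$ be the sum of the $n$ terms $\theta_\mu\gamma_\mu$ with the largest $|\theta_\mu|$. Then, with $C$ depending only on $A$ and the frame,*

$$\|f-f_n\|_{L_2}^2\le C\cdot n^{-2}\cdot(\log n)^3,\qquad n\ge 2. \tag{1.4}$$

The proofs take from [1] only the definition of the frame.

### 1.4 Relation to Earlier Proofs

The original proof cuts $f$ into smoothly windowed fragments. It estimates their Fourier transforms, and derivatives of these, by differentiating Radon transforms. Guo and Labate [6] followed this route for band-limited shearlets, and Grohs, Keiper, Kutyniok and Schäfer [4] adapted it to $\alpha$-curvelets. The theory of parabolic molecules [5] transfers the result to other systems, but takes the curvelet theorem as its input.

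The simplest earlier argument we know, and the closest to ours, is that of Kutyniok and Lim [9] for compactly supported shearlets. They work in the spatial domain and prove that individual coefficients decay like the inverse cube of the crossing angle; compare also Do and Vetterli [2]. They use compact support to separate the elements that meet the edge from those that do not, which is not possible for curvelets. They then write the edge as a graph in each small square and distinguish cases according to its slope.

The present proof needs no spatial windows, Radon transforms or local graphs. A single inequality, Lemma 5.1, treats tangent, oblique and distant curvelets together.

Several ingredients are borrowed.

- From [1] come the plan of proving a weak-$\ell_{2/3}$ bound at each scale, the passage from that bound to the theorems, the count of curvelets by angle along pieces of edge of length $h$, and the use of Hölder's inequality for the smooth part.
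- Passing from a region to its boundary by the divergence theorem is classical in Fourier analysis [8]. Guo and Labate [7] used it to detect edges with the continuous shearlet transform.
- The weight $1/(1+u'^2)$ in Lemma 5.1 is the usual regularization in nonstationary phase arguments.
- The concave function in Section 5.2 is a variant of the standard truncation argument for adding weak-type estimates with exponent below one [11].

What we have not found in earlier work is the use of the splitting (4.2) and the identity (5.2) to prove the sparsity theorem.

## 2 The Curvelet Frame

We write $X\lesssim Y$ if $X\le CY$ with $C$ depending only on $A$ and the frame, and $X\asymp Y$ if also $Y\lesssim X$. The Fourier transform is $\hat g(\xi)=\int g(x)e^{-ix\cdot\xi}dx$.

### 2.1 Frequency-Side Definition

We use the dyadic indexing of [1, Section 2.4]. At scale $j$, put

$$h=2^{-j/2},\qquad N=2^{\lfloor j/2\rfloor}\asymp 1/h.$$

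For $J=(j,\ell)$ with $0\le \ell<N$, let $e_J$ be the unit vector at angle $\pi\ell/N$, let $e_J^\perp$ be its rotation by $\pi/2$, and set

$$D_Jx=\big(h^{-2}\,e_J\cdot x,\ h^{-1}\,e_J^\perp\cdot x\big).$$

The frame is built from two real $C^\infty$ windows: $W$, with compact support in $(0,\infty)$, and $V$, even and supported in $[-\pi,\pi]$. For $j\ge4$, let

$$\chi_J(\xi)=W(h^2|\xi|)\,V(N\omega),$$

where $\omega\in(-\pi/2,\pi/2]$ is the angle from the line $\mathbb Re_J$ to the line $\mathbb R\xi$. The curvelets at scale $j$ are the real functions defined by

$$\hat\gamma_\mu(\xi)=c_j\,h^{3/2}\chi_J(\xi)\,e^{-ix_\mu\cdot\xi},\qquad \mu=(J,k),\quad x_\mu=D_J^{-1}k. \tag{2.1}$$

Here $c_j\asymp1$, and $k$ runs over a translate of a rectangular lattice with both mesh sizes $\asymp1$. We write $M_j$ for the set of these indices.

The lattice is chosen so that the exponentials in (2.1) form an orthogonal basis on a set containing the support of $\chi_J$. The constant $c_j$ normalizes Parseval's formula for this basis:

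$$\sum_k|\langle g,\gamma_{J,k}\rangle|^2=(2\pi)^{-2}\int|\hat g|^2\chi_J^2\,d\xi. \tag{2.2}$$

The remaining elements, namely the low-pass ones and those with $j<4$, are called *coarse*. They are lattice translates of finitely many Schwartz functions, built in the same way from their own windows. The squares of all the windows sum to one, so

$$\sum_\mu|\langle g,\gamma_\mu\rangle|^2=\|g\|_{L_2}^2,\qquad g\in L_2(\mathbb R^2). \tag{2.3}$$

### 2.2 Profiles

For $j\ge4$, definition (2.1) reads

$$\gamma_\mu(x)=h^{-3/2}\,\psi_j(D_Jx-k), \tag{2.4}$$

where

$$\hat\psi_j(\eta)=c_j\,W\Big(\sqrt{\eta_1^2+h^2\eta_2^2}\Big)\,V\big(N\arctan(h\eta_2/\eta_1)\big).$$

On the support of $\hat\psi_j$ the arctangent is at most $\pi/N\le\pi/4$ in absolute value. This support therefore lies in a fixed set

$$\Xi=\{c\le|\eta_1|\le C,\ |\eta_2|\le C\},\qquad c>0.$$

Since $Nh\le1$, each derivative of $\hat\psi_j$ is bounded uniformly in $j$.

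Call a function, possibly depending on $j$, a *profile* if its Fourier transform is smooth, is supported in $\Xi$, and has each derivative (including order zero) bounded uniformly in $j$. Thus $\psi_j$ is a profile. We use two immediate properties.

- If $\psi$ is a profile, so are $\partial_1\psi$, $\partial_2\psi$, $\partial_1^{-2}\psi$ and $(\partial_1^2+h^2\partial_2^2)^{-1}\psi$. Indeed, the corresponding Fourier multipliers are smooth near $\Xi$, uniformly for $0<h\le1$.
- Every profile obeys $|\psi(y)|\lesssim w(y)$, where $w(y)=(1+|y|)^{-6}$.

The exponent in $w$ is large enough that

$$\sum_k w(y-k)^{1/2}\lesssim1,\qquad y\in\mathbb R^2. \tag{2.5}$$

## 3 Where Does the Exponent Come From?

This section is an informal guide and is not used in the proofs.

Take a piece of the edge of length $h$, and curvelets whose ridge meets it at an angle of about $mh$. The map $D_J$ turns the curvelets into unit-size bumps and the piece into a curve of length about $m$. So about $m$ curvelets of this orientation meet the piece. Their oscillation reduces each coefficient from $h^{3/2}$ to $h^{3/2}m^{-3}$.

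Such a coefficient exceeds $\varepsilon$ only if $m\le R=h^{1/2}\varepsilon^{-1/3}$. This leaves about $R^2$ coefficients for each of the $1/h$ pieces, or $\varepsilon^{-2/3}$ at each scale. The logarithm in (1.3) comes from the number of scales.

## 4 Architecture of the Proof

### 4.1 Splitting by Green's Formula

Fix $f\in\mathcal F(A)$ and $j\ge4$. Let $\varphi$ be the profile $(\partial_1^2+h^2\partial_2^2)^{-1}\psi_j$, and for $\mu\in M_j$ put

$$U_\mu(x)=h^{5/2}\,\varphi(D_Jx-k). \tag{4.1}$$

By (2.4) and the chain rule, $\Delta U_\mu=\gamma_\mu$. Apply Green's formula to $f_0$ on the plane and to $f_1$ on $B$. With $\nu$ the outer normal and $dt$ arclength, we get

$$\theta_\mu=\underbrace{\int_{\partial B}\big(f_1\,\partial_\nu U_\mu-U_\mu\,\partial_\nu f_1\big)\,dt}_{b_\mu}\;+\;\underbrace{\int F\,U_\mu\,dx}_{r_\mu}, \tag{4.2}$$

where $F=\Delta f_0+1_B\Delta f_1$ is supported in $[0,1]^2$ and $|F|\lesssim1$. We call $b_\mu$ the *edge term* and $r_\mu$ the *area term*. Sections 5 and 6 prove the following estimates, uniformly in $j\ge4$.

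**Theorem 4.1** *For every $\varepsilon>0$, the edge terms obey $\#\{\mu\in M_j:|b_\mu|>\varepsilon\}\lesssim\varepsilon^{-2/3}$.*

**Theorem 4.2** *The area terms obey $\sum_{\mu\in M_j}|r_\mu|^{2/3}\lesssim1$.*

### 4.2 Proof of Theorem 1.2

By Theorems 4.1 and 4.2, each scale $j\ge4$ has $O(\varepsilon^{-2/3})$ coefficients with $|\theta_\mu|>\varepsilon$. The same count holds for the coarse coefficients. These are $O(w(k))$, because $f$ is bounded and supported in the unit square.

By (2.4), $|\theta_\mu|\le\|f\|_{L_\infty}\|\gamma_\mu\|_{L_1}\lesssim 2^{-3j/4}$. So only $O(\log(2+1/\varepsilon))$ scales contribute, and

$$\#\{\mu:|\theta_\mu|>\varepsilon\}\lesssim\varepsilon^{-2/3}\log(2+1/\varepsilon).$$

For $n\ge2$, take $\varepsilon=K\,n^{-3/2}(\log n)^{3/2}$ with $K\ge1$. The count is then $O(K^{-2/3}n)$, which is less than $n$ when $K$ is a large enough constant. Hence $|\theta|_{(n)}\le\varepsilon$. ∎

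### 4.3 Proof of Theorem 1.3

By (2.3) the map $g\mapsto(\langle g,\gamma_\mu\rangle)$ is an isometry. Its adjoint $(z_\mu)\mapsto\sum z_\mu\gamma_\mu$ is therefore a left inverse of norm one, and

$$\|f-f_n\|_{L_2}^2\le\sum_{i>n}|\theta|_{(i)}^2\lesssim\sum_{i>n}i^{-3}(\log i)^3\lesssim n^{-2}(\log n)^3.\qquad ∎$$

## 5 Analysis of the Edge Term

### 5.1 Integrating a Profile Along a Curve

A profile oscillates in its first variable. Its integral along a curve should therefore be small where the first coordinate of the curve moves quickly. Below, $\oint$ denotes integration over one period.

**Lemma 5.1** *Let $y=(u,v)$ be a periodic $C^2$ curve in the plane, and let $a$ be a $C^1$ function with the same period. Suppose that*

$$|v'|+|u''|+|v''|\lesssim1,\qquad |a|+(1+|u'|)\,|a'|\lesssim1. \tag{5.1}$$

*Then for every profile $\psi$,*

$$\Big|\oint a\,\psi(y)\,ds\Big|\lesssim\oint\frac{w(y)}{1+u'^2}\,ds.$$

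**Proof.** Let $g$ be the profile $\partial_1^{-2}\psi$. Denote its partial derivatives, evaluated at $y(s)$, by subscripts, so that $\psi(y)=g_{11}$. The chain rule gives $(g_1)'=u'g_{11}+v'g_{12}$ and $(g_2)'=u'g_{12}+v'g_{22}$. Eliminating $g_{12}$,

$$u'(g_1)'-v'(g_2)'=u'^2g_{11}-v'^2g_{22}.$$

With $q=1/(1+u'^2)$, this rearranges to

$$\psi(y)=q\,\big(g_{11}+v'^2g_{22}\big)+qu'\,(g_1)'-qv'\,(g_2)'. \tag{5.2}$$

Multiply by $a$ and integrate the last two terms by parts:

$$\oint a\,\psi(y)\,ds=\oint\Big[aq\,\big(g_{11}+v'^2g_{22}\big)-(aqu')'\,g_1+(aqv')'\,g_2\Big]\,ds.$$

Since $q'=-2u'u''q^2$, we have $(1+|u'|)\,|q'|\lesssim q$. The product rule and (5.1) then give

$$|(aqu')'|+|(aqv')'|\lesssim q.$$

Finally, $g_1,g_2,g_{11},g_{22}$ are all $O(w(y))$, so the integrand is $O(q\,w(y))$. ∎

We apply this to the edge term. Let $\beta$ parametrize $\partial B$ by arclength, with period $L\le A$, and put

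$$y_J(s)=D_J\,\beta(hs)=\big(u_J(s),v_J(s)\big).$$

This curve has period $L/h$. With the derivatives of $\beta$ evaluated at $hs$,

$$u_J'=h^{-1}e_J\cdot\beta',\qquad v_J'=e_J^\perp\cdot\beta',\qquad u_J''=e_J\cdot\beta'',\qquad v_J''=h\,e_J^\perp\cdot\beta''.$$

So $y=y_J-k$ satisfies the first condition in (5.1), and $|u_J'|\le1/h$. Substituting (4.1) and $t=hs$ in (4.2) gives

$$b_\mu=h^{3/2}\oint\Big[f_1\,(\nu\cdot e_J)\,\partial_1\varphi(y)+h\,f_1\,(\nu\cdot e_J^\perp)\,\partial_2\varphi(y)-h^2\,(\nu\cdot\nabla f_1)\,\varphi(y)\Big]\,ds.$$

Each of the three summands is an amplitude $a$ times a profile evaluated at $y$. Along the edge, $f_1$, $\nabla f_1$ and $\nu$ are bounded and have bounded continuous derivatives in $t$. Hence $|a|\lesssim1$ and $|da/ds|\lesssim h$, which gives the second condition in (5.1). Lemma 5.1 yields

$$|b_\mu|\lesssim h^{3/2}\oint\frac{w(y_J(s)-k)}{1+u_J'(s)^2}\,ds,\qquad \mu=(J,k)\in M_j. \tag{5.3}$$

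### 5.2 Proof of Theorem 4.1

Cut $[0,L/h]$ into $O(1/h)$ intervals $I$ of length at most one, and choose a point $s_I$ in each. Let $\alpha\in[0,\pi/2]$ be the angle between the tangent line at $\beta(hs_I)$ and the ridge line $\mathbb Re_J^\perp$, and set

$$m=m(I,J)=1+\lfloor\alpha/h\rfloor.$$

Consecutive ridge lines differ by the angle $\pi/N>h$. So for fixed $I$, each value of $m$ arises from at most two orientations $J$.

We have $|u_J'(s_I)|=h^{-1}\sin\alpha$ and $|u_J''|\lesssim1$. Therefore $1+|u_J'|\asymp m$ and $|y_J'|\lesssim m$ throughout $I$. Cut $I$ into $m$ equal parts. On the $i$-th part, $y_J$ stays within $O(1)$ of its initial value $y_{I,J,i}$, so $w(y_J-k)\asymp w(y_{I,J,i}-k)$ for all $k$. Each part has length at most $1/m$, and (5.3) gives

$$|b_{J,k}|\lesssim\sum_I\ \sum_{i=1}^{m(I,J)}\frac{h^{3/2}}{m(I,J)^{3}}\;w(y_{I,J,i}-k). \tag{5.4}$$

To count the large values, we use $\Phi(z)=\min(z,\sqrt z)$ for $z\ge0$. This function is increasing and concave and vanishes at zero, so it is subadditive. Also $\Phi(z)\ge1$ for $z\ge1$, and $\Phi(\lambda z)\le\sqrt\lambda\,\Phi(z)$ for $0\le\lambda\le1$.

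Put $R=h^{1/2}\varepsilon^{-1/3}$. Divide (5.4) by $\varepsilon$, apply $\Phi$, and sum over $k$ using (2.5):

$$\#\{\mu\in M_j:|b_\mu|>\varepsilon\}\le\sum_{J,k}\Phi\Big(\frac{|b_{J,k}|}{\varepsilon}\Big)\lesssim\sum_{I,J}m(I,J)\,\Phi\Big(\frac{R^3}{m(I,J)^3}\Big)\lesssim\frac1h\sum_{m\ge1}m\,\Phi\Big(\frac{R^3}{m^3}\Big).$$

For every $R>0$, the last sum equals

$$R^{3/2}\sum_{m\le R}m^{-1/2}+R^3\sum_{m>R}m^{-2}\le 2R^2+2R^2.$$

Since $R^2/h=\varepsilon^{-2/3}$, the theorem follows. ∎

## 6 Analysis of the Area Term

**Proof of Theorem 4.2.** For $\mu\in M_j$, the function $\hat U_\mu=-|\xi|^{-2}\hat\gamma_\mu$ is supported in $|\xi|\ge ch^{-2}$. Thus $r_\mu=\langle G,\gamma_\mu\rangle$, where

$$\hat G(\xi)=-|\xi|^{-2}\,\hat F(\xi)\,1_{\{|\xi|\ge ch^{-2}\}}.$$

By (2.3),

$$\sum_{\mu\in M_j}|r_\mu|^2\le\|G\|_{L_2}^2\lesssim h^8. \tag{6.1}$$

For each of the $O(1/h)$ orientations, the centers $x_\mu$ form a rectangular grid with mesh sizes $\asymp h^2$ and $\asymp h$. Hence

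$$\#\{\mu\in M_j:|x_\mu|\le T\}\lesssim T^2h^{-4},\qquad T\ge1. \tag{6.2}$$

Hölder's inequality, with (6.1) and (6.2), gives

$$\sum_{|x_\mu|\le4}|r_\mu|^{2/3}\lesssim(h^{-4})^{2/3}(h^8)^{1/3}=1.$$

If $|x_\mu|>4$ and $x\in[0,1]^2$, then $|D_Jx-k|\ge|x-x_\mu|/h\ge|x_\mu|/(2h)$. So (4.1) gives $|r_\mu|\lesssim(h/|x_\mu|)^6$. Applying (6.2) to the rings $2^i<|x_\mu|\le2^{i+1}$,

$$\sum_{|x_\mu|>4}|r_\mu|^{2/3}\lesssim\sum_{i\ge2}2^{2i}h^{-4}\cdot(2^{-i}h)^4\lesssim1.\qquad ∎$$

This completes the proofs of Theorems 1.2 and 1.3.

## 7 Discussion

The edge enters the estimates only through its length and the bound on $\beta''$. It may therefore come arbitrarily close to itself without affecting the constants.

Corners, which are treated for compactly supported shearlets in [10], need one more observation. Suppose the simple closed curve $\partial B$ consists of at most $A$ arcs of class $C^2$, with curvature and total length at most $A$. Green's formula still holds, and we integrate by parts on each arc. Each corner $p$ then adds an endpoint term $O(h^{3/2}w(D_Jp-k))$ to (5.4). Since $\Phi(z)\le z^{2/3}$, this adds to the count at most a constant times

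$$\sum_{J,k}h\,\varepsilon^{-2/3}\,w(D_Jp-k)^{2/3}\lesssim\varepsilon^{-2/3}.$$

Both theorems therefore hold for such edges too.

We make no claim that the powers of $\log n$ in (1.3) and (1.4) are the smallest possible.

## 8 Appendix

We justify the remark in Section 1.2 that a curvature bound is needed. Nothing above depends on this section. The construction perturbs a disc by independent bumps, as in Donoho's lower bounds [3], except that the disc shrinks with the scale.

**Proposition 8.1** *Fix $A>0$. No single constant $C$ makes $|\theta|_{(n)}\le Cn^{-3/2}(\log n)^{3/2}$ hold for all $n\ge2$ and all functions (1.1) in which $f_0,f_1$ are as in Definition 1.1 and $B\subset[0,1]^2$ is star-shaped with a smooth positive radius function obeying (1.2).*

**Proof.** Fix a smooth function $\zeta\ge0$ supported in $(0,1)$ with maximum one, and a small constant $\delta\in(0,1)$. Implied constants may now depend on both. Let $j$ be large, $h=2^{-j/2}$, and $P=\{0,1,\dots,\lfloor 1/(10h)\rfloor-1\}$. For $S\subset P$, let $B_S$ be the set with center $(1/2,1/2)$ and radius function

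$$\rho_S(\omega)=h+\delta^3h^2\sum_{i\in S}\zeta\Big(\frac{\omega}{\delta h}-i\Big),\qquad 0\le\omega<2\pi.$$

Since $|\rho_S''|\le\delta\|\zeta''\|_{L_\infty}$, condition (1.2) holds when $\delta$ is small and $j$ is large.

The set $B_S$ is a disc of radius $h$ with disjoint teeth $T_i$, $i\in S$, attached. Each tooth has area $\asymp h^4$ and lies within $2\delta h^2$ of the point $p_i$ of the circle at angle $i\delta h\in[0,1/10]$.

Take $f_0=0$, and fix an admissible $f_1$ equal to a constant $c_0>0$ on the disc of radius $1/10$ about the center. Then

$$X_\mu=\langle f_11_{B_S},\gamma_\mu\rangle-\langle f_11_{B_{P\setminus S}},\gamma_\mu\rangle=c_0\sum_{i\in P}\pm\langle1_{T_i},\gamma_\mu\rangle,$$

with signs determined by $S$. Let $M'\subset M_j$ consist of the indices with $|e_J\cdot(0,1)|\ge1/2$. There are $\asymp1/h$ such orientations.

*The entries are small.* For $\mu\in M'$ and $0\le\omega\le1/10$, we have $|e_J\cdot(-\sin\omega,\cos\omega)|\ge2/5$. The points $D_Jp_i$ are therefore separated by at least $2\delta/5$. Also $D_Jx=D_Jp_i+O(1)$ on $T_i$. By (2.4), for every $S$,

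$$|X_\mu|\lesssim h^4\cdot h^{-3/2}\sum_i w(D_Jp_i-k)\lesssim h^{5/2},\qquad\mu\in M'. \tag{8.1}$$

*Their energy is large.* On the support of $\chi_J$ we have $|\xi|\le Ch^{-2}$, with $C$ depending only on the frame. For small $\delta$, it follows that $|\xi\cdot(x-p_i)|\le1$ for $x\in T_i$, and so $|\hat 1_{T_i}(\xi)|\gtrsim h^4$ on that support. Since $\int\chi_J^2\asymp h^{-3}$, formula (2.2) gives

$$\sum_k|\langle1_{T_i},\gamma_{J,k}\rangle|^2\gtrsim h^5.$$

Averaging $|X_\mu|^2$ over all $S$ removes the cross terms. There are $\asymp h^{-2}$ pairs $(i,J)$, so some $S$ satisfies

$$\sum_{\mu\in M'}|X_\mu|^2\gtrsim h^3. \tag{8.2}$$

Suppose that a uniform constant existed. Set aside the indices of the $n$ largest coefficients of each of $f_11_{B_S}$ and $f_11_{B_{P\setminus S}}$. By (8.1), these contribute $O(nh^5)$ to the sum in (8.2). By the assumed decay, the other indices contribute $O(n^{-2}(\log n)^3)$. Taking $n=\lceil h^{-5/3}\rceil$ gives

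$$h^3\lesssim h^{10/3}\,\big(\log(1/h)\big)^3,$$

which is false for small $h$. ∎
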